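# Continuity on average in perturbation analysis: a short proof of Glasserman's theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Glasserman's theorem that infinitesimal perturbation analysis (IPA) is unbiased for the integral of a bounded function of a generalized semi-Markov process up to its $n$th event. The hypotheses are his: no event deactivates another, events commute, expected performance is finite, and the parameter enters through the clock samples of one event, which are continuously distributed, smooth in the parameter and suitably dominated. We first average over the state transitions. The average obeys a one-step recursion, from which an induction shows that it is Lipschitz in the clock samples. Continuity of the sample performance is never used, and the commuting condition can be weakened to an identity between transition matrices.

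## 1. INTRODUCTION

Let $\gamma(\theta)$ be the performance observed in one run of a simulation with parameter $\theta$. IPA estimates the derivative of expected performance by $\gamma'(\theta)$, computed with the random numbers held fixed. The estimate is unbiased when

$$E[\gamma'(\theta)]=\frac{d}{d\theta}E[\gamma(\theta)]. \tag{1}$$

The main result of Glasserman [3], his Theorem 2, gives structural conditions for (1) in a generalized semi-Markov process (GSMP). The difficulty is that a change in $\theta$ can reorder events and so alter the rest of the run.

We know of two routes to this result. The first is sketched in [3] and developed in [4] and [5]. It couples the random transitions so that exchanging two events preserves the state, and then follows the sample path through changes of event order to prove that $\gamma$ is continuous. The second, due to Glasserman and Yao ([6], [7]), uses the combinatorial structure of feasible event strings to express event times through minima, maxima and sums. Krivulin [9] obtains such expressions for queueing networks.

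Both routes establish regularity of individual sample paths, which is more than (1) needs. We work instead with the conditional mean of $\gamma$ given the clock samples. Then no special coupling has to be built and no representation of event times is required. The only exchange to examine is that of the *first two* events, and induction handles all later ties, however many events they involve. This argument, Lemma 3 below, is the heart of the proof.

Several ingredients are borrowed. Exchanging tied events is Glasserman's idea, and reducing to the first two steps is a diamond argument in the manner of Newman [11]. Smoothing by conditioning comes from Gong and Ho [8], although here the conditioning occurs only in the proof and the estimator is ordinary IPA. Fu and Hu [1] and Gaivoronski, Shi and Sreenivas [2] write the derivative as an IPA term plus a correction for order changes, and [2] derives a necessary and sufficient condition for the validity of IPA. Our matrix condition may well be implicit in their formulas, and we claim no priority for it.

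## 2. PRELIMINARIES

Throughout, $\Theta$ is a bounded open interval and $\|\cdot\|$ is the maximum norm. We need one elementary fact about Lipschitz functions.

**Lemma 1.** Let a convex set $\mathcal X\subseteq\mathbf R^d$ be the union of finitely many closed convex sets. If $g:\mathcal X\to\mathbf R$ is $\lambda$-Lipschitz on each of them, then it is $\lambda$-Lipschitz on $\mathcal X$.

*Proof.* A segment in $\mathcal X$ meets each of the sets in a closed subsegment, possibly empty. The endpoints of these subsegments cut it into finitely many pieces, each contained in one of the sets. Add the Lipschitz bounds over the pieces. ∎

For a random input $X_i(\theta)$ we use the following conditions, labeled as in [3].

**(A1).** With probability one, $X_i$ is continuously differentiable on $\Theta$.

**(A2).** $|X_i'(\theta)|\le B(|X_i(\theta)|+1)$ for a constant $B$.

**(A6).** $E[\sup_\theta |X_i(\theta)|]<\infty$.

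**(A7).** For each $\theta$, the c.d.f. of $X_i(\theta)$ is continuous and vanishes at $0$.

## 3. FUNCTIONS OF FINITELY MANY VARIABLES

The following use of dominated convergence is standard; compare Theorem 4 of [9].

**Theorem 1.** Let $X(\theta)$ take values in $\mathcal X\subseteq\mathbf R^d$, and let each coordinate either be free of $\theta$ or satisfy (A1), (A2) and (A6). Let $G$ be Lipschitz on $\mathcal X$, with $G(X(\theta))$ integrable for all $\theta$. Then, at every $\theta$ at which $G(X(\cdot))$ is a.s. differentiable,

$$E\Big[\frac{d}{d\theta}G(X(\theta))\Big]=\frac{d}{d\theta}E[G(X(\theta))].$$

*Proof.* Put $W=B\big(1+\sum_i\sup_\theta|X_i(\theta)|\big)$, summing over the coordinates that depend on $\theta$. By (A6), $W$ is integrable. By (A1), (A2) and the mean value theorem, $\|X(\theta+h)-X(\theta)\|\le W|h|$. The difference quotients of $G(X(\cdot))$ are therefore dominated by a constant multiple of $W$. ∎

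Theorem 1 of [3] reaches this conclusion assuming only that $G$ is continuous, that it is a.s. differentiable at each $X(\theta)$, and that its partial derivatives are bounded where it is differentiable. That statement is false as printed, and the Lipschitz hypothesis is a correction. The example below is not needed later; see [10] for similar uses of the Cantor function.

**Example 1.** Let $G$ be the Cantor function, extended by $0$ to the left of $[0,1]$ and by $1$ to the right. Let $X(\theta)=\theta+\xi$ for $\theta\in(0,1)$, with $\xi$ uniform on $[0,1]$, so that (A1), (A2) and (A6) hold.

Off the Cantor set, $G'=0$. On it, $G$ has no finite derivative, since each of its points lies, for every $k$, in an interval of length $3^{-k}$ over which $G$ rises by $2^{-k}$. So the hypotheses in [3] hold and the sample derivative is a.s. zero. Yet

$$\frac{d}{d\theta}E[G(X(\theta))]=\frac{d}{d\theta}\int_\theta^{\theta+1}G(t)\,dt=1-G(\theta)>0.$$

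## 4. GENERALIZED SEMI-MARKOV PROCESSES

A GSMP $Z_t$ has a countable state space $\mathbf S$ and a finite event set $\mathbf I$. In state $s$, the events in a nonempty set $\mathcal E(s)$ are active, and their clocks run down at unit rate. When the clock of $\alpha$ reaches zero, the process moves to $s'$ with probability $p(s';s,\alpha)$. Simultaneous events are processed one at a time, in a fixed order of priority.

The $k$th clock sample of $\alpha$ is $X_{\alpha k}\ge0$. For each $\theta$ the samples are independent, and only those of one event $\alpha_0$ depend on $\theta$. The other clock distributions may have atoms. With event epochs $0=\tau_0\le\tau_1\le\cdots$ and successive states $Y_0,Y_1,\dots$, the performance is

$$\gamma(\theta)=\int_0^{\tau_n}f(Z_t(\theta))\,dt=\sum_{i=0}^{n-1}f(Y_i)(\tau_{i+1}-\tau_i),\qquad |f|\le K. \tag{2}$$

The structural conditions of [3] are the following, for all states $s$ and distinct $\alpha,\beta\in\mathcal E(s)$.

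**(C0).** If $p(s';s,\alpha)=p(s'';s,\alpha)>0$, then $s'=s''$.

**(C1).** If $p(s';s,\alpha)>0$, then $\beta\in\mathcal E(s')$.

**(C2).** If $p(s_1;s,\alpha)\,p(s_2;s_1,\beta)>0$, then some state $s_3$ satisfies $p(s_3;s,\beta)=p(s_2;s_1,\beta)$ and $p(s_2;s_3,\alpha)=p(s_1;s,\alpha)$.

Condition (C0) is the standing assumption (18) of [3]. In (C1) we have corrected the misprint $\mathcal E(s)$ for $\mathcal E(s')$, following the explanation given there.

Let $P_\alpha(s,s')=p(s';s,\alpha)$ if $\alpha\in\mathcal E(s)$, and let $P_\alpha(s,s')=0$ otherwise. We use (C0) and (C2) only through the following consequence.

**(C3).** For all $s$ and distinct $\alpha,\beta\in\mathcal E(s)$, we have $(P_\alpha P_\beta)(s,\cdot)=(P_\beta P_\alpha)(s,\cdot)$.

**Lemma 2.** Conditions (C0)–(C2) imply (C3).

*Proof.* To each positive term $p(s_1;s,\alpha)p(s_2;s_1,\beta)$ of $(P_\alpha P_\beta)(s,s_2)$, condition (C2) assigns an equal term $p(s_3;s,\beta)p(s_2;s_3,\alpha)$ of $(P_\beta P_\alpha)(s,s_2)$. The assignment is injective, because $s_3$ determines $p(s_1;s,\alpha)$ and hence, by (C0), $s_1$. Thus $(P_\alpha P_\beta)(s,s_2)\le(P_\beta P_\alpha)(s,s_2)$. Now exchange $\alpha$ and $\beta$. ∎

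We next write out the simulation, assuming (C1). Store the first $n$ samples of each event as the rows of an array $x\in\mathcal X=[0,\infty)^{\mathbf I\times n}$. The *head* $x_{\alpha1}$ of row $\alpha$ is the clock reading if $\alpha$ is active, and its next unused sample otherwise. Call $\alpha$ *due* at $(s,x)$ if $\alpha\in\mathcal E(s)$ and no active event has a smaller head.

When $\alpha$ occurs in $s$, the array changes by the map $L_{s,\alpha}$, which does two things:

- it subtracts $x_{\alpha1}$ from the head of every row in $\mathcal E(s)$;
- it then shifts row $\alpha$ one place to the left, discarding the head and appending a zero.

This is the correct update because, by (C1), no other clock is canceled. The appended zeros are not read during the first $n$ events. The map $L_{s,\alpha}$ is linear, has norm at most $2$, and sends $x$ into $\mathcal X$ whenever $\alpha$ is due at $(s,x)$.

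A run starts from $x^0=x$. At step $i$, let $a_i$ be the due event of highest priority at $(Y_i,x^i)$, put $x^{i+1}=L_{Y_i,a_i}x^i$, and draw $Y_{i+1}$.

The draws use random numbers $U$ that are independent of the clocks and free of $\theta$. Precisely, $Y_0$ is a function of $U$, and $Y_{i+1}$ is a function of $U$ and the history $(Y_0,a_0,\dots,Y_i,a_i)$. For each fixed $x$, its conditional law given that history is $p(\cdot\,;Y_i,a_i)$. *Any* such construction is allowed. In particular, one may use one uniform variable per step, or one per occurrence of each event as in [4].

With $X(\theta)$ the array of clock samples, (2) becomes

$$\gamma(\theta)=\Gamma(X(\theta),U),\qquad \Gamma(x,U)=\sum_{i=0}^{n-1}f(Y_i)\,x^i_{a_i1}.$$

Since $|\Gamma(x,U)|\le 2^nK\|x\|$, we may define $G(x)=E[\Gamma(x,U)]$. Conditioning on successive transitions gives $G(x)=\sum_sP(Y_0=s)V_n(s,x)$, where $V_0=0$ and

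$$V_j(s,x)=f(s)\,x_{\alpha1}+\sum_{s'}p(s';s,\alpha)\,V_{j-1}(s',L_{s,\alpha}x). \tag{3}$$

Here $\alpha$ is the due event of highest priority at $(s,x)$. The sums converge absolutely, since $|V_j(s,x)|\le(2^j-1)K\|x\|$ by induction.

**Lemma 3.** Assume (C1) and (C3). For $1\le j\le n$ and every state $s$:

(a) equation (3) holds for *every* event $\alpha$ due at $(s,x)$;

(b) $V_j(s,\cdot)$ is $(2^j-1)K$-Lipschitz on $\mathcal X$.

*Proof.* (a) We use induction on $j$. Let distinct events $\alpha$ and $\beta$ be due at $(s,x)$, with common head $m$. We show that they give the same right side in (3). For $j=1$, both give $f(s)m$.

Let $j\ge2$ and $p(s';s,\alpha)>0$. By (C1), $\beta$ is active in $s'$. Its head in $L_{s,\alpha}x$ is zero, so it is due. By the induction hypothesis we may expand $V_{j-1}(s',L_{s,\alpha}x)$ using $\beta$, and the right side of (3) becomes

$$f(s)\,m+\sum_{s''}(P_\alpha P_\beta)(s,s'')\,V_{j-2}(s'',y). \tag{4}$$

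The array $y=L_{s',\beta}L_{s,\alpha}x$ is obtained from $x$ by subtracting $m$ from the heads in $\mathcal E(s)$ and shifting rows $\alpha$ and $\beta$. It does not depend on $s'$ and is symmetric in $\alpha$ and $\beta$. By (C3), so is (4).

(b) Again use induction, starting from $V_0=0$. The closed convex sets $\{x\in\mathcal X:\alpha\text{ is due at }(s,x)\}$, for $\alpha\in\mathcal E(s)$, cover $\mathcal X$. By (a), formula (3) holds with a single $\alpha$ on the whole of each set. It shows that $V_j(s,\cdot)$ is Lipschitz there with constant $K+2(2^{j-1}-1)K=(2^j-1)K$. Apply Lemma 1. ∎

It remains to identify the derivative of $G(X(\theta))$ with the conditional mean of the IPA estimate.

**Lemma 4.** Assume (C1), and let the $\alpha_0$ samples satisfy (A1) and (A7). Fix $\theta$. With probability one, $\gamma$ and $G(X(\cdot))$ are differentiable at $\theta$, with $|\gamma'(\theta)|\le2^nK\|X'(\theta)\|$ and

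$$\frac{d}{d\theta}G(X(\theta))=E[\gamma'(\theta)\mid X(\cdot)].$$

*Proof.* The map $L_{s,\alpha}$ depends on $s$ only through $\mathcal E(s)\subseteq\mathbf I$, so there are finitely many such maps. Consider the finite family of linear forms

$$z\mapsto(Mz)_{\alpha1}-(Mz)_{\beta1},\qquad\alpha,\beta\in\mathbf I,$$

where $M$ is a product of fewer than $n$ of these maps, the identity included. The signs ($+$, $0$ or $-$) of these forms decide which events are due at each step.

Suppose that all the signs agree at $x$ and $y$. By induction on the step, the runs from $x$ and $y$ with the same $U$ have the same events $a_i$ and states $Y_i$, and their arrays are $M_ix$ and $M_iy$ for the same products $M_i$. Hence $\Gamma(y,U)=\Lambda(y)$, where

$$\Lambda(z)=\sum_{i=0}^{n-1}f(Y_i)\,(M_iz)_{a_i1}$$

is a linear form determined by $x$ and $U$, with $|\Lambda(z)|\le2^nK\|z\|$.

Now take $x=X(\theta)$. A form in the family that does not involve row $\alpha_0$ is constant along $X(\cdot)$. Any other form is a.s. nonzero at $X(\theta)$, by independence and (A7), and so keeps its sign near $\theta$, by (A1). Thus there is a.s. a $\delta>0$, depending on the clocks but not on $U$, such that for $|h|<\delta$,

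$$\gamma(\theta+h)=\Lambda(X(\theta+h)),\qquad G(X(\theta+h))=\bar\Lambda(X(\theta+h)).$$

Here $\bar\Lambda$ is the linear form obtained by averaging $\Lambda$ over $U$. Differentiating at $h=0$ gives $\Lambda(X'(\theta))$ and its average over $U$, respectively. ∎

We can now prove the main result.

**Theorem 2.** Suppose that (C0)–(C2) hold or, more generally, that (C1) and (C3) hold. Let the $\alpha_0$ clock samples satisfy (A1), (A2), (A6) and (A7). Let $f$ be bounded, and let $\gamma(\theta)$ in (2) have finite expectation for all $\theta$. Then at every $\theta\in\Theta$, the derivative $\gamma'(\theta)$ exists a.s. and is integrable, $E[\gamma]$ is differentiable, and (1) holds.

*Proof.* By Lemmas 2 and 3, $G$ is Lipschitz. By Lemma 4, (A2) and (A6), $\gamma'(\theta)$ exists a.s. and is integrable. Since $U$ is independent of the clocks, $G(X(\theta))=E[\gamma(\theta)\mid X(\cdot)]$. Theorem 1 and Lemma 4 now give

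$$\frac{d}{d\theta}E[\gamma(\theta)]=\frac{d}{d\theta}E[G(X(\theta))]=E\Big[\frac{d}{d\theta}G(X(\theta))\Big]=E[\gamma'(\theta)].\qquad∎$$

Finiteness of $E[\gamma(\theta)]$ is tacit in [3], since (1) has no meaning without it. It holds automatically when all clock samples have finite means.

Two examples show how (C3) compares with the original conditions.

**Example 2.** Consider a single-class network of single-server queues with unlimited buffers and state-independent routing. No event deactivates another. Each event adds to the queue-length vector a random increment whose law does not depend on the state. Both sides of (C3) are therefore the law of $s$ plus the same two independent increments. The routing probabilities need not be distinct, as (C0) would require.

**Example 3.** Let $\mathbf S=\{0,1\}$, with two events that are always active, and take

$$P_\alpha=\begin{pmatrix}1/3&2/3\\1/4&3/4\end{pmatrix},\qquad P_\beta=P_\alpha^2=\begin{pmatrix}5/18&13/18\\13/48&35/48\end{pmatrix}.$$

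Conditions (C0), (C1) and (C3) hold. Condition (C2) fails for $s=0$ and $s_1=s_2=1$, because $35/48$ does not occur in the first row of $P_\beta$. Theorem 2 thus covers processes that Theorem 2 of [3] does not.

## 5. CONCLUSIONS

For the performance measure (2), and under the stated conditions on the clocks, unbiasedness of IPA follows from two facts. Near a fixed $\theta$, the simulation is a.s. linear in its clock samples. Globally, its average over the transitions is Lipschitz, because that average does not depend on which of two tied events goes first.

The argument bypasses the sample path continuity lemma of [3] and does not reprove it. We have not treated the extensions to other time horizons or to clock speeds that are announced there.
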